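# Bounds on the number of supported solutions needed to approximate k out of p objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many supported solutions are needed to approximate every feasible solution of a $p$-objective minimization problem within a factor $\beta$ in at least $k$ objectives. The parameters $p,k,\beta$ are fixed, the feasible points form a finite set of positive vectors, and $L$ is the logarithm of the ratio between the largest and the smallest objective value. The best factor that supported solutions can guarantee is $p/(p-k+1)$.

Slightly above this factor, the worst-case number of solutions changes abruptly with $k$. It is constant for $k\le (p+1)/2$ and $\Theta(L)$ for $k=p/2+1$. For $k=(p+3)/2$ and $p\equiv1 \pmod 4$, it is $L^{(p+3)/4}$ up to a factor $O(\log L)$, although $O(L^2)$ arbitrary solutions achieve any fixed factor above $1$. For all $k$ and all factors above the best one, we determine the exponent of $L$ up to a factor of two and an additive one.

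## 1 Introduction

A multiobjective optimization problem rarely has a solution that is good in all objectives. One therefore looks for a set of solutions that represents all possible compromises. Such a set should have a good approximation guarantee, it should be small, and its members should be easy to compute.

The last requirement favors *supported* solutions, which minimize a positively weighted sum of the objectives. The second can be helped by asking that each feasible solution be approximated in only $k$ of the $p$ objectives, where these objectives may depend on the solution. We show that the three requirements can then be in severe conflict. Supported solutions may reach their best guarantee only in sets that are far larger than otherwise necessary.

### 1.1 Previous work

Papadimitriou and Yannakakis [11] show that, for any fixed factor above $1$, a set of $O(L^{p-1})$ solutions approximates all feasible solutions in all objectives. Results of Glaßer et al. [9] give the factor $p+\varepsilon$ by means of weighted sums.

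Our starting point is the work of Bazgan, Ruzika, Thielen, and Vanderpooten [4]. They introduce multi-factor approximations, in which the vector of factors may depend on the approximated solution. They compute $O((L/\varepsilon)^{p-1})$ supported solutions for which the factors exceeding $1$ sum to at most $p+\varepsilon$, and they prove that $p-\varepsilon$ is impossible. See also Bachtler [2], and Helfrich et al. [10] for other scalarizations. The tightness results in these papers concern the attainable factor, not the number of solutions needed to attain it.

Dominance in $k$ out of $p$ coordinates is studied in the database literature [6]. Bazgan et al. [3] use dominating sets in majority tournaments [1] to obtain approximation sets of polynomial size that are exact in $\lceil p/2\rceil$ solution-dependent objectives. Their sets may contain unsupported solutions. We are not aware of earlier lower bounds on the number of supported solutions needed when $k<p$.

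### 1.2 Our contribution

Throughout, let
$$r:=p-k,\qquad \kappa:=2k-p-1=p-2r-1,\qquad \beta_0:=\frac{p}{r+1}.$$
Two benchmarks follow quickly from known techniques. Supported solutions guarantee the factor $\beta_0$ and no smaller one. Arbitrary solutions guarantee any fixed factor above $1$, with worst-case cardinality $\Theta(L^{\max\{\kappa,0\}})$.

We ask whether supported solutions can approach the first benchmark while meeting the second. For $r\geq1$ and $\beta_0<\beta<\beta_0+\frac1{r(r+1)}$, we obtain the following worst-case cardinalities.

| Range | Arbitrary solutions | Supported solutions |
|---|---|---|
| $k\le (p+1)/2$ | $\Theta(1)$ | $\Theta(1)$ |
| $k=p/2+1$ | $\Theta(L)$ | $\Theta(L)$ |
| $k=(p+3)/2$ | $\Theta(L^2)$ | $\Omega(L^{\lfloor (p+3)/4\rfloor})$ and $O(L^{\lceil (p+3)/4\rceil}\log L)$ |
| $k\ge(p+3)/2$ | $\Theta(L^{\kappa})$ | $\Omega(L^{\max\{\kappa,\lfloor k/2\rfloor\}})$ and $O(L^{k-1})$ |
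| $p\ge 2r(r+1)$ | $\Theta(L^{\kappa})$ | $\Theta(L^{\kappa})$ |

Thus, the restriction to supported solutions costs only a constant factor in size at both ends of the range of $k$. Just beyond the middle, it raises the exponent from $2$ to about $p/4$.

We also bound the trade-off between factor and cardinality. For $\kappa\ge2$ and every $\beta>\beta_0$, the exponent of $L$ lies between $D/2$ and $D+1$, where $D=(\kappa-1)\frac{\beta-1}{\beta-2}$.

For $k=(p+3)/2$, a parity argument removes the gap of two. For every integer $d$ with $2\le d\le (p+3)/4$, the exponent is exactly $d$ when
$$2+\frac1{2d-2}<\beta<2+\frac1{2d-3}.$$
For example, with $p=101$ and $k=52$, the exponent is $26$ just above the best factor $2.02$, and it is $2$ above the factor $2.5$.

Our upper bounds are existence results. Our lower bounds also bound the number of calls of any algorithm that outputs only solutions returned by an exact weighted sum solver.

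Section 2 contains the definitions and the benchmarks. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them. Section 6 lists what remains open.

## 2 Preliminaries

We consider instances $\min\{f(x):x\in X\}$ with $f=(f_1,\dots,f_p)$ and $p\ge2$. The set $Y:=f(X)$ of feasible points is nonempty, finite, and contained in $[\mathrm{LB},\mathrm{UB}]^p$, where $\mathrm{LB}>0$. We identify solutions with their images and write $[p]:=\{1,\dots,p\}$. The parameter $L\ge2$ is an upper bound on $\log_2(\mathrm{UB}/\mathrm{LB})$. Constants in asymptotic notation may depend on $p$ and on the approximation factor.

### 2.1 Notions of approximation

**Definition 2.1.** Let $k\in[p]$ and $\beta\ge1$. A point $y$ *$(k,\beta)$-approximates* a point $z$ if $y_j\le\beta z_j$ for at least $k$ indices $j$. A set $P\subseteq Y$ is a *$(k,\beta)$-approximation* if every $z\in Y$ is $(k,\beta)$-approximated by some $y\in P$.

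In the terminology of [4], this is a multi-factor $\mathcal A$-approximation, where $\mathcal A$ consists of all vectors of factors in which at most $r$ entries exceed $\beta$.

### 2.2 Weighted sum scalarization

A point of $Y$ is *supported* if it minimizes $w^\top y$ over $Y$ for some $w\in\mathbb R^p_{>0}$. The following observation adapts the arguments given in [4] for $k=p$.

**Proposition 2.2.** *The supported points form a $(k,\beta)$-approximation in every instance if and only if $\beta\ge\beta_0$.*

*Proof.* Given $z\in Y$, an optimal point $y$ for the weights $w_j=1/z_j$ satisfies $\sum_j y_j/z_j\le p$. Hence, at most $r$ of these ratios exceed $\beta_0$.

If $\beta<\beta_0$, choose $b\in(\beta,\beta_0)$ and $\eta>0$ with $b/\beta_0+\eta<1$. Let $Y$ consist of $z=(1,\dots,1)$ and all points with $r+1$ entries $b$ and remaining entries $\eta$. The average of the latter points is strictly below $z$, so $z$ is unsupported. None of them $(k,\beta)$-approximates $z$. ∎

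**Definition 2.3.** For $\beta\ge\beta_0$, let $N_\beta(L)$ be the least number such that every instance with $\log_2(\mathrm{UB}/\mathrm{LB})\le L$ has a $(k,\beta)$-approximation consisting of at most $N_\beta(L)$ supported points.

We will use a standard fact.

**Lemma 2.4.** *For every $z\in Y$, some convex combination of at most $p+1$ supported points is componentwise at most $z$.*

*Proof.* Let $Y_S$ be the set of supported points. If $z\notin\operatorname{conv}(Y_S)+\mathbb R^p_{\ge0}$, separation gives $w\ge0$ with $w^\top z<w^\top y$ for all $y\in Y_S$. By finiteness, we may perturb $w$ to be positive. An optimal point for $w$ then yields a contradiction. Carathéodory's theorem bounds the number of terms. ∎

### 2.3 A covering relation on the grid

Both our upper and our lower bounds pass through a problem on integer vectors. A vector will record the rounded logarithms of a feasible point $z$. A set $R$ will record the objectives in which one of the supported points from Lemma 2.4 is too large compared with $z$.

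**Definition 2.5.** A family $\mathcal R$ of subsets of $[p]$ is a *$\beta$-family* if it carries a probability distribution with $\Pr[j\in R]<1/\beta$ for every $j\in[p]$.

For $u,v\in\mathbb Z^p$, the *tie set* is $T(u,v):=\{j:u_j=v_j\}$, and we put
$$c_R(u,v):=|\{j:u_j>v_j\}|+|R\cap T(u,v)|.$$
We say that $u$ *covers* $v$ if $c_R(u,v)\le r$ for some $R\in\mathcal R$. Two vectors are *comparable* if one covers the other. A set is *$\mathcal R$-separated* if no two distinct members are comparable.

By averaging, every $\beta$-family has the following property:
$$\text{for each nonempty }T\subseteq[p],\text{ some }R\in\mathcal R\text{ has }|R\cap T|<|T|/\beta. \tag{1}$$
In particular, if $\beta\ge\beta_0$, some member has at most $r$ elements, so every vector covers itself.

For $T=T(u,v)$, we have
$$c_R(u,v)+c_{R'}(v,u)=p-|T|+|R\cap T|+|R'\cap T|.$$
If $u$ and $v$ are incomparable, the left-hand side is at least $2r+2$. Hence, the tie set of incomparable vectors satisfies
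$$|T|-|R\cap T|-|R'\cap T|\le\kappa-1\qquad\text{for all }R,R'\in\mathcal R. \tag{2}$$

We need the following theorem of Bousquet, Lochet, and Thomassé.

**Theorem 2.6 ([5]).** *For every $\ell$, there is a constant $C(\ell)$ with the following property. Suppose that the arcs of a finite digraph are the union of $\ell$ quasi-orders and that any two vertices are joined by at least one arc. Then there is a set of at most $C(\ell)$ vertices from which every other vertex receives an arc.*

**Corollary 2.7.** *Suppose that some member of $\mathcal R$ has at most $r$ elements, and that any two vectors agreeing on $K\subseteq[p]$ are comparable. Then every $V\subseteq\{0,\dots,n\}^p$ is covered by $O((n+1)^{|K|})$ of its members.*

*Proof.* For $R\in\mathcal R$ and an $r$-element set $Q\subseteq[p]$, consider the relation "$u_j\le v_j$ for all $j\notin Q$, and $u_j<v_j$ for all $j\in R\setminus Q$". It is transitive, and it becomes a quasi-order when loops are added. The covering relation is the union of these at most $4^p$ relations. Partition $V$ according to the entries in $K$ and apply Theorem 2.6 to each part. ∎

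This yields the second benchmark. Its upper bound combines the grid of [11] with the majority argument of [3]. Its lower bound uses the classical sign-change argument behind neighborly polytopes [8].

**Proposition 2.8.** *Fix $\beta>1$. If arbitrary feasible points may be used, the worst-case size of a smallest $(k,\beta)$-approximation is $\Theta(L^{\max\{\kappa,0\}})$.*

*Proof.* Map $z\in Y$ to the vector with entries $\lfloor\log_\beta(z_j/\mathrm{LB})\rfloor$, and let $\mathcal R=\{\emptyset\}$. Covering of the vectors implies $(k,\beta)$-approximation of the points. By (2), vectors that agree in $\max\{\kappa,0\}$ coordinates are comparable. Corollary 2.7 gives the upper bound.

For the lower bound, let $\kappa\ge1$. Consider the coefficient vectors $u\in\mathbb Z^p$ of the polynomials $(1-t)^{2r+1}\sum_{i=0}^{\kappa-1}a_it^i$ with $a_i\in\{1,\dots,m\}$. By Descartes' rule of signs, the difference of two distinct such vectors has at least $2r+1$ sign changes. It therefore has at least $r+1$ positive and at least $r+1$ negative entries. For an integer $M>\beta$, none of the $m^\kappa$ points $(M^{u_1},\dots,M^{u_p})$ approximates another, and $L=O(m)$. ∎

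## 3 Upper bounds for supported solutions

### 3.1 General results

We first reduce the selection of supported points to the covering problem.

**Proposition 3.1.** *Let $\beta>\beta'>\beta_0$. There is an $n=O(L)$ for which the following holds. If, for every $\beta'$-family, every $V\subseteq\{0,\dots,n\}^p$ is covered by at most $\Gamma$ of its members, then $N_\beta(L)=O(\Gamma)$.*

*Proof.* Fix $b\in(\beta',\beta)$ and let $\rho:=\beta/b>1$. Choose $\theta>0$ with $(1-(p+1)\theta)\,b>\beta'$, and an integer $M$ with $\rho^{M-1}\ge1/\theta$.

For each $z\in Y$, take a convex combination $\sum_i\lambda_iy^i\le z$ as in Lemma 2.4, and discard the terms with $\lambda_i<\theta$. The remaining terms have total weight at least $1-(p+1)\theta$, and each of them satisfies $y^i\le z/\theta$. Let
$$R_i:=\{j:y^i_j>bz_j\}.$$
For each $j$, the terms with $j\in R_i$ have total weight at most $1/b$. After normalizing the weights, the sets $R_i$ thus form a $\beta'$-family $\mathcal R(z)$.

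Let $u_j(z):=\lfloor\log_\rho(z_j/\mathrm{LB})\rfloor$, which lies in $\{0,\dots,n\}$ for $n:=\lceil L/\log_2\rho\rceil$. Partition $Y$ into $O(1)$ classes according to $\mathcal R(z)$ and the residues of the entries of $u(z)$ modulo $M$.

Suppose that $z$ and $z'$ lie in the same class and that $c_{R_i}(u(z),u(z'))\le r$, where $R_i$ and $y^i$ belong to $z$. At least $k$ indices $j$ are not counted by $c_{R_i}$, and each is of one of two kinds.

- If $u_j(z)<u_j(z')$, the difference is at least $M$. Hence $z'_j\ge\rho^{M-1}z_j\ge z_j/\theta\ge y^i_j$.
- If $u_j(z)=u_j(z')$ and $j\notin R_i$, then $y^i_j\le bz_j\le b\rho z'_j=\beta z'_j$.

Thus, $y^i$ $(k,\beta)$-approximates $z'$. In each class, choose at most $\Gamma$ points whose vectors cover all vectors of the class. For each chosen point, take its at most $p+1$ supported points. Together, these form a $(k,\beta)$-approximation. ∎

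**Theorem 3.2.** *Let $\beta>\beta_0$. If $\kappa\le0$, then $N_\beta(L)=O(1)$. If $\kappa\ge1$, then $N_\beta(L)=O(L^{d})$ with*
$$d=\kappa+\left\lfloor\min\left\{\frac{\kappa-1}{\beta-2},\ \frac{2r}{\beta}\right\}\right\rfloor .$$

*Proof.* Let $\beta'\in(\beta_0,\beta)$, and let $\mathcal R$ be a $\beta'$-family. Let $R_0$ be a smallest member, so that $s:=|R_0|\le r$. By Proposition 3.1 and Corollary 2.7, it suffices to find a set $K$ of at most the claimed size that is not contained in the tie set of any incomparable pair.

*The case $\kappa\le0$.* We show that no $T$ satisfies (2), so that $K=\emptyset$ works. This is clear for $T=\emptyset$. Otherwise, (1) gives a member $R$ with
$$|T|-2|R\cap T|>|T|\left(1-\frac2{\beta_0}\right)=\frac{|T|}{p}(\kappa-1)\ge\kappa-1.$$

Now let $\kappa\ge1$, so that $\beta'>\beta_0\ge2$. Choose $\beta'$ so close to $\beta$ that replacing $\beta$ by $\beta'$ changes the integer part of neither term of the minimum.

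*The first term.* Let $T$ satisfy (2). By (1), we have $|T|(1-2/\beta')\le\kappa-1$. Using (2) with $R=R'=R_0$, we obtain
$$|T\setminus R_0|\le\frac{|T|+\kappa-1}{2}\le\kappa-1+\frac{\kappa-1}{\beta'-2}.$$
Hence, any $K\subseteq[p]\setminus R_0$ of size $\kappa+\lfloor(\kappa-1)/(\beta'-2)\rfloor$ works. Such a set exists: the identity
$$\kappa-1=(r+1)(\beta_0-2) \tag{3}$$
shows that this size is at most $\kappa+r=k-1$.

*The second term.* Call $R\in\mathcal R$ *light* if $|R|\le2r+1-s$. The random variable $|R|-s$ is nonnegative and has mean less than $r+1-s$. On members that are not light, it is at least $2(r+1-s)$. By Markov's inequality, the light members have probability more than $1/2$.

Since $\mathbb E|R\cap R_0|\le r/\beta'$, some light member $R_1$ satisfies $i:=|R_0\cap R_1|\le2r/\beta'$. As $p-|R_0\cup R_1|\ge\kappa+i$, we can choose $K$ of size $\kappa+i$ outside $R_0\cup R_1$. Every $T\supseteq K$ then satisfies
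$$|T|-|R_0\cap T|-|R_1\cap T|\ge|K|-i=\kappa,$$
which violates (2). ∎

### 3.2 The case $k=(p+3)/2$

Here $\kappa=2$, and we can roughly halve the exponent of Theorem 3.2 for factors close to $2$. To do so, we let the set $K$ depend on the vectors under consideration.

For a nonempty finite set $S\subseteq\mathbb Z^p$ and $K\subseteq[p]$, let $\operatorname{cl}_S(K)$ be the set of indices $j$ such that any two vectors of $S$ that agree on $K$ also agree in coordinate $j$. This operator is monotone and idempotent, and $K\subseteq\operatorname{cl}_S(K)$. We call $K$ *closed* if $\operatorname{cl}_S(K)=K$.

The next lemma is a simple form of Füredi's homogenization method [7]. It is proved in the appendix.

**Lemma 3.3.** *Every nonempty finite set $S\subseteq\mathbb Z^p$ has a subset $S'$ with $|S'|\ge p^{-p2^p}|S|$ such that every closed set $T\ne[p]$ of $\operatorname{cl}_{S'}$ is the tie set of two distinct vectors of $S'$.*

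**Proposition 3.4.** *Let $p=2r+3$, let $d\ge2$ be an integer, and let $\beta'\ge\max\{\beta_0,\,2+\frac1{2d-2}\}$. For every $\beta'$-family $\mathcal R$, every $\mathcal R$-separated set $S\subseteq\{0,\dots,n\}^p$ has $O((n+1)^d)$ elements.*

*Proof.* Replace $S$ by the subset from Lemma 3.3 and write $\operatorname{cl}$ for its closure operator. Fix $R_0\in\mathcal R$ with $|R_0|\le r$.

*Step 1: closed sets are odd and small.* Let $T\neq[p]$ be nonempty and closed. It is the tie set of an incomparable pair. By (1) and (2), some integer $m=|R\cap T|$ satisfies
$$2m\le\beta'm<|T|\le2m+1.$$
Hence $|T|=2m+1$ and $m(\beta'-2)<1$, which gives $m\le2d-3$. Moreover, (2) with $R=R'=R_0$ gives
$$|T\setminus R_0|-|T\cap R_0|\le1,\qquad\text{and so}\qquad|T\setminus R_0|\le m+1\le2d-2. \tag{4}$$
Since $p$ is odd, all nonempty closed sets, including $[p]$, have odd size.

*Step 2: one further coordinate determines two outside $R_0$.* Let $F\ne[p]$ be nonempty and closed. Call $j,j'\notin F$ equivalent if $\operatorname{cl}(F\cup\{j\})=\operatorname{cl}(F\cup\{j'\})$.

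Every equivalence class has even size. To see this, use induction on the size of $G=\operatorname{cl}(F\cup\{j\})$. The set $G\setminus F$ has even size by Step 1. It is the disjoint union of the class of $j$ and of classes whose closures are proper subsets of $G$. The latter have even size by induction, so the class of $j$ does as well.

In $[p]$, the elements outside $R_0$ outnumber those inside by at least $3$. In $F$, they do so by at most $1$, by (4). Some class therefore has more elements outside $R_0$ than inside. Having even size, it has at least two elements outside $R_0$. For $j$ in this class,
$$|\operatorname{cl}(F\cup\{j\})\setminus R_0|\ge|F\setminus R_0|+2.$$

*Step 3: $d$ coordinates determine all others.* Start with $F_1=\operatorname{cl}(\{j_1\})$ for some $j_1\notin R_0$. As long as $F_i\ne[p]$, obtain $F_{i+1}$ from $F_i$ by Step 2. Then $F_i$ is the closure of $i$ indices, and $|F_i\setminus R_0|\ge2i-1$. By (4), we reach $F_i=[p]$ for some $i\le d$. The vectors of $S$ are thus determined by at most $d$ coordinates, so $|S|\le(n+1)^d$. ∎

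**Theorem 3.5.** *Let $k=(p+3)/2$, let $d\ge2$ be an integer, and let $\beta>\max\{\beta_0,\,2+\frac1{2d-2}\}$. Then $N_\beta(L)=O(L^d\log L)$.*

*Proof.* Choose $\beta'$ strictly between this maximum and $\beta$, and let $n$ be as in Proposition 3.1. Fix a $\beta'$-family. By Proposition 3.4, the comparability graph of any nonempty $W\subseteq\{0,\dots,n\}^p$ has independence number at most $a=O(L^d)$.

By Turán's theorem, this graph has at least $\frac{|W|}2\left(\frac{|W|}a-1\right)$ edges. Some member of $W$ therefore covers at least $|W|/(2a)$ members, counting itself. Applying this repeatedly to the uncovered part of a set $V\subseteq\{0,\dots,n\}^p$ covers $V$ with $O(a\log((n+1)^p))=O(L^d\log L)$ vectors. Proposition 3.1 completes the proof. ∎

## 4 Lower bounds for supported solutions

We first turn separated sets into instances. Each vector is replaced by a scaled copy of a small configuration that generalizes the tightness example of [4].

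**Proposition 4.1.** *Let $\beta\ge\beta_0$, let $\mathcal R$ be a $\beta$-family, and let $S\subseteq\{-n,\dots,n\}^p$ be nonempty and $\mathcal R$-separated, where $n\ge1$. There is an instance with $\log_2(\mathrm{UB}/\mathrm{LB})=O(n)$ in which every $(k,\beta)$-approximation by supported points has at least $|S|$ elements.*

*Proof.* Choose rationals $b>\beta$ and $\eta\in(0,1)$ with $b\Pr[j\in R]+\eta<1$ for all $j$. Choose an integer $M$ with $\eta M>\beta$. For $u\in S$ and $R\in\mathcal R$, define the feasible points $z(u)$ and $y(u,R)$ by
$$z_j(u):=M^{u_j},\qquad y_j(u,R):=\begin{cases}bM^{u_j}&\text{if }j\in R,\\ \eta M^{u_j}&\text{if }j\notin R.\end{cases}$$
All entries lie between $\eta M^{-n}$ and $bM^n$.

The expectation of $y(u,R)$ is strictly below $z(u)$ in every coordinate, so $z(u)$ is unsupported. Hence, every supported point has the form $y(u,R)$.

Let $v\in S\setminus\{u\}$. The ratio $y_j(u,R)/z_j(v)$ is at least $\eta M>\beta$ if $u_j>v_j$. It equals $b>\beta$ if $u_j=v_j$ and $j\in R$. There are $c_R(u,v)\ge r+1$ such indices, so $y(u,R)$ does not $(k,\beta)$-approximate $z(v)$. Each supported point therefore approximates at most one of the points $z(v)$. ∎

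In both constructions below, the vectors are constant on a set $Z$ of coordinates, and $Z$ is the only member of $\mathcal R$ with at most $r$ elements. The other coordinates form groups with sum zero. Two vectors then either tie on a whole group, or each exceeds the other somewhere in it.

**Theorem 4.2.** *Let $\kappa\ge2$, $r\ge1$, and $q:=\lfloor\frac{p-1}{r+1}\rfloor$. If $\beta_0\le\beta<\beta_0+\frac1{r(r+1)}$, then*
$$N_\beta(L)=\Omega\big(L^{\,k-\lceil k/q\rceil}\big).$$
*In particular, $N_\beta(L)=\Omega(L^{\lfloor k/2\rfloor})$.*

*Proof.* Fix $Z\subseteq[p]$ with $|Z|=r$, and split the other $k$ coordinates into $\lceil k/q\rceil$ groups of size at most $q$. A *block* is a group or a single element of $Z$.

*The vectors.* Let $S$ consist of the integer vectors that vanish on $Z$, have sum zero on each group, and have all but the last entry of each group in $\{1,\dots,m\}$. Then $|S|=m^{k-\lceil k/q\rceil}$, and all entries are $O(m)$ in absolute value.

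*Separation.* Let $\mathcal R$ consist of $Z$ and all $(r+1)$-element sets with at most one element in each block. Consider distinct $u,v\in S$. Every block on which they differ contains an index with $u_j>v_j$. Hence $c_Z(u,v)\ge r+1$. For any other $R\in\mathcal R$, each of the $r+1$ blocks met by $R$ contributes at least one to $c_R(u,v)$, whether or not $u$ and $v$ agree on it. Thus, $S$ is $\mathcal R$-separated.

*The distribution.* We use systematic sampling. Assign a half-open interval of length $1-1/r$ to each element of $Z$, and one of length $1$ to every other coordinate. Place these intervals consecutively, block by block, so that they partition $[0,p-1)$.

Let $W:=(p-1)/(r+1)$, and draw $t$ uniformly from $[0,W)$. Select the coordinates whose intervals contain one of $t,t+W,\dots,t+rW$. Each block has length at most $q\le W$, so the selected set belongs to $\mathcal R$. A coordinate is selected with probability equal to its length divided by $W$.

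Mix this distribution, with weight $W$, and the set $Z$, with weight $1/r$. After normalization, every coordinate has probability $1/(W+1/r)$. Since
$$W+\frac1r=\beta_0+\frac1{r(r+1)}>\beta,$$
the family $\mathcal R$ is a $\beta$-family.

Proposition 4.1 with $m=\Theta(L)$ gives the first claim. The second follows because $\kappa\ge2$ implies $q\ge2$. ∎

Larger factors require more probability on $Z$, and hence a smaller set $Z$. To compensate, distinct vectors must differ in many groups. We ensure this by evaluating polynomials, as in a Reed–Solomon code.

**Theorem 4.3.** *Let $\kappa\ge2$, and let $d\ge\kappa$ be an integer with $h:=2d-\kappa-1\le r$. If $\beta_0\le\beta<2+\frac{\kappa-1}{h}$, then $N_\beta(L)=\Omega(L^d)$.*

*Proof.* Put $a:=d-\kappa$ and $s:=r+1-a$. Then $h=\kappa-1+2a$ and $h+2s=p$. Split the coordinates into a set $Z$ of size $h$ and $s$ pairs $\{i^+,i^-\}$, $i=1,\dots,s$.

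*The vectors.* For each polynomial $g(t)=\sum_{\ell=0}^{d-1}g_\ell t^\ell$ with coefficients in $\{1,\dots,m\}$, take the vector that vanishes on $Z$ and has entries $g(i)$ at $i^+$ and $-g(i)$ at $i^-$. Two distinct polynomials agree in at most $d-1$ places. Their vectors therefore differ on at least
$$s-d+1=r+1-h\ge1$$
pairs. We obtain a set $S$ of $m^d$ vectors with entries $O(m)$ in absolute value.

*Separation.* Let $\mathcal R$ consist of $Z$ and all sets
$$\{1^+,\dots,s^+\}\cup A\qquad\text{and}\qquad\{1^-,\dots,s^-\}\cup A\qquad\text{with }A\subseteq Z,\ |A|=a.$$
For distinct $u,v\in S$, each pair on which they differ contains exactly one index with $u_j>v_j$. Hence $c_Z(u,v)\ge(r+1-h)+h=r+1$. For any other $R\in\mathcal R$, each pair contributes one to $c_R(u,v)$, and $A$ contributes $a$. The total is $s+a=r+1$. Thus, $S$ is $\mathcal R$-separated.

*The distribution.* Give $Z$ the weight $(\kappa-1)/h$, and spread a total weight of $2$ uniformly over the other members. A coordinate outside $Z$ receives weight $1$. A coordinate in $Z$ receives weight $(\kappa-1)/h+2a/h=1$. The total weight is $2+(\kappa-1)/h>\beta$, so normalization shows that $\mathcal R$ is a $\beta$-family.

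Proposition 4.1 with $m=\Theta(L)$ gives the claim. ∎

## 5 Applications

We now combine the bounds. By Proposition 2.8, we always have $N_\beta(L)=\Omega(L^{\max\{\kappa,0\}})$. Theorem 3.2 matches this in the following cases.

**Corollary 5.1.** *Let $\beta>\beta_0$. Then $N_\beta(L)=\Theta(L^{\max\{\kappa,0\}})$ if $k\le p/2+1$, if $p\ge2r(r+1)$, or if $\beta>\kappa+1$.*

The condition $p\ge2r(r+1)$ cannot be weakened to $p\ge r^2$. Indeed, for $p=r^2$ with $r\ge3$, Theorem 4.2 has $q=r-1$ and $k=rq$. It gives the exponent $k-r=\kappa+1$.

**Corollary 5.2.** *Let $\kappa\ge2$, $\beta>\beta_0$, and $D:=(\kappa-1)\frac{\beta-1}{\beta-2}$. Then*
$$N_\beta(L)=\Omega\big(L^{\max\{\kappa,\lceil D/2\rceil\}}\big)\qquad\text{and}\qquad N_\beta(L)=O\big(L^{\lfloor D\rfloor+1}\big).$$

*Proof.* Since $D=\kappa-1+\frac{\kappa-1}{\beta-2}$, the upper bound follows from Theorem 3.2. For the lower bound, we may assume that $d:=\lceil D/2\rceil\ge\kappa$. Then
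$$h=2d-\kappa-1<D+1-\kappa=\frac{\kappa-1}{\beta-2}<r+1,$$
where the last step uses (3). Hence $h\le r$ and $\beta<2+(\kappa-1)/h$, so Theorem 4.3 applies. ∎

**Corollary 5.3.** *Let $p\ge5$ be odd and $k=(p+3)/2$.*

*(a) If $d$ is an integer with $2\le d\le(p+3)/4$ and $2+\frac1{2d-2}<\beta<2+\frac1{2d-3}$, then $N_\beta(L)$ is $\Omega(L^d)$ and $O(L^d\log L)$.*

*(b) If $\beta_0<\beta<\beta_0+\frac1{r(r+1)}$, then $N_\beta(L)$ is $\Omega(L^{\lfloor(p+3)/4\rfloor})$ and $O(L^{\lceil(p+3)/4\rceil}\log L)$.*

*Proof.* Here $\kappa=2$ and $\beta_0=2+\frac1{r+1}$. In (a), the bound on $d$ says that $2d-3\le r$, which implies $\beta>\beta_0$. Theorems 3.5 and 4.3 apply.

In (b), the lower bound is Theorem 4.2. The upper bound is Theorem 3.5 with $d=\lceil(p+3)/4\rceil$, for which $2d-2\ge r+1$. ∎

Any finite set of positive rational points is the set of feasible points of a shortest path instance with parallel paths, as noted in [4] for the example given there. Our lower bounds in terms of $L$ therefore hold for the multiobjective shortest path problem.

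## 6 Conclusion

When all objectives have to be approximated, supported solutions come arbitrarily close to their best factor with a worst-case cardinality of the same order in $L$ as arbitrary solutions. We have shown that this fails for multi-factor guarantees that give up some objectives. For $k=(p+3)/2$, approaching the best factor raises the exponent of $L$ from $2$ to $p/4+O(1)$.

We have not determined the exponent for all parameters. For $k=(p+3)/2$, the bounds can differ by one between the intervals of Corollary 5.3(a). For larger $k$, a gap of up to about a factor of two remains. The parity argument of Proposition 3.4 is specific to $\kappa=2$, and a replacement for larger $\kappa$ would be a natural next step.

## Appendix A. Proof of Lemma 3.3

Suppose that $T\ne[p]$ is closed for the current set $S$ but is not the tie set of two of its vectors. Partition $S$ according to the entries in $T$, and choose a representative in each part. Every vector, including the representative itself, agrees with the representative of its part in some coordinate outside $T$.

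Hence, there is an index $j\notin T$ in which at least $|S|/p$ vectors agree with their representatives. Replace $S$ by these vectors. In the new set, the entries in $T$ determine the entry $j$, so the closure of $T$ has grown. No closure shrinks when passing to a subset.

The integer $\sum_{K\subseteq[p]}|\operatorname{cl}_S(K)|$ thus increases with each replacement, and it never exceeds $p2^p$. After at most $p2^p$ replacements, we obtain the required subset. ∎
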